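# Link-Free Bridge-Anchored Identification of a Target Mean: The Sharp Rate in the Number of Bridges

Claude

*Autonomous unpublished manuscript*

## Summary

An outcome recorded in a source cohort is missing in a target cohort, and its conditional law may have changed. Lee, Jeon and Yang (2026) recover the shared part of this change from *bridge outcomes* seen in both cohorts. They assume an exponential tilt in the total score of the outcome and the bridges. We determine how much of the identification survives without the exponential form.

We let the density ratio be an arbitrary function of the total. For categorical scores, this allows every drift that is symmetric in the outcome and the bridges. The outcome is bounded, and the $q$ bridges need only be noisy and independent given an unrestricted latent variable. If the density ratio is at most $e^L$, the worst-case width of the identified set is, up to constant factors,

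$$\exp\Big\{-\Theta\Big(\sqrt{q/(L+q^{1/3})}\Big)\Big\}.$$

Thus the set collapses exactly when $L=o(q)$. For fixed $L$, order $\log^3(1/\varepsilon)$ bridges are necessary and sufficient for width $\varepsilon$. No completeness condition, smoothness condition or working model is used. Residual drift adds a core proportional to its bound.

For sources that are weakly dependent apart from a symmetric factor, the width is exponentially small in $q$ with no overlap condition. For categorical scores, two linear programs give a confidence interval with finite-sample coverage, however concentrated the weights are.

***Key words:*** Data fusion; Local independence; Nonignorable selection; Partial identification; Transportability; Weighted exchangeability.

---

## 1 Introduction

Two cohorts take a common battery of assessments, but the outcome of interest is measured in the earlier cohort only. Carrying a regression from one cohort to the other presumes that the regression has not changed. Lee, Jeon and Yang (2026) replace this presumption by *co-drift*: the change acts on the outcome $Y$ as it acts on the common assessments $Z_1,\dots,Z_q$, called bridges. Their target law is the source law tilted by $\exp(\gamma T)$, where $T=t(Y)+\sum_k b_k(Z_k)$. The observed shift in the bridges determines $\gamma$, and a bounded residual drift opens an identified set around the resulting benchmark.

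Two assumptions are combined in that model. One is substantive: cohort membership depends on a total to which the outcome and the bridges contribute on known scales. The other is a convenience: the dependence is exponential. A cohort might instead be screened at a threshold, become more polarized, or have a multimodal ability distribution. Lee, Jeon and Yang point out that their set gives no protection outside the tilt family. They also leave open how to obtain coverage when the tilt weights concentrate.

We keep the first assumption and drop the second. The unknown is then a whole function of a total that is never observed in the target, and point identification can fail. With many bridges the outcome is a small part of the total, and ignoring its part can cost a bias of order $q^{-1/2}$. One might expect that doing better requires a smooth link or a smooth outcome regression. It does not, because measurement noise in the bridges supplies the necessary smoothness.

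The paper makes four contributions. First, we construct a bounded function of the bridges whose target mean matches that of the outcome to all polynomial orders in $1/q$, simultaneously over all links with bounded overlap (Theorem 1). Second, we show that the remaining error is real non-identification, and that its exponent is sharp jointly in the number of bridges and the size of the drift (Theorem 2). Third, we give a structural condition on the source under which overlap is unnecessary (Theorem 3). Fourth, for categorical scores we give an interval that is valid at every sample size, with upper and lower bounds on its length (Theorem 4).

These results meet four existing lines of work.

*Selection on an index.* Little (1994) and Andridge and Little (2011) let missingness depend on an unknown function of a known combination of outcome and proxy, and identify the mean through normality. Ghanem, Sant'Anna and Wüthrich (2022) derive parallel trends from symmetric selection with exchangeable errors. Our source need be neither normal nor exchangeable.

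*Shadow variables.* Under pure co-drift, the bridge total is a shadow variable for $T$. Identification is usually obtained from completeness (d'Haultfœuille, 2010) or by assuming that the mean has an exact representer (Li, Miao and Tchetgen Tchetgen, 2023). Chen, Simchi-Levi and Xiong (2026) study bounds when the shadow variable is weak. We construct an approximate representer and determine the best accuracy possible.

*Long panels.* Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) obtain identified sets that shrink exponentially with the number of periods, using time homogeneity or a logit likelihood. Our measurements have unknown and unrelated response functions, and the rate is different. Our construction is an iterated bias correction, as in Dhaene and Weidner (2023). We truncate it using Cauchy estimates, a device from perturbation theory (Neishtadt, 1984).

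*Weighted exchangeability.* Barber et al. (2024) extract an exchangeable subsequence by rejection sampling, and Tang (2023) gives approximate de Finetti theorems for finite sequences. Theorem 3(i) is a signed form of that rejection scheme. Its product structure resembles the bound of Davezies et al. (2021). Theorem 3(ii) allows interactions, which weighted exchangeability excludes.

## 2 Setup and Identification

Let $P_0$ and $P_1$ be the source and target laws of $(Y,Z)$, where $Y\in[0,1]$ and $Z=(Z_1,\dots,Z_q)$. The data determine $P_0$ and the law of $Z$ under $P_1$. The estimand is $\mu_1=E_1Y$.

We suppress covariates. The results of this section hold at each covariate value with the same constants, so they can be averaged over the target covariate law. The link may vary arbitrarily with the covariates.

### 2.1 The link-free co-drift model

Let $G=\mathbb R^d$ (the *continuous instance*) or $G=\mathbb Z^d$ (the *lattice instance*), with the maximum norm. Fix known $G$-valued loadings $t,b_1,\dots,b_q$, with $\|t(y)\|\le\tau$ for some $\tau\ge1$. Put

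$$B=\sum_{k=1}^q b_k(Z_k),\qquad T=t(Y)+B .$$

An important lattice example is that of *categorical scores*. All $q+1$ scores take values in $\{y_0,\dots,y_d\}$, and $t(y_j)=b_k(y_j)=e_j$, where $e_0=0$ and $e_1,\dots,e_d$ are the unit vectors. Then $T$ is the frequency table of the scores. The functions of $T$ are exactly the symmetric functions of $(Y,Z_1,\dots,Z_q)$.

### 2.2 Assumptions

**Assumption 1 (Link-free co-drift).** For some measurable $g\ge0$ and $h$ with $|h|\le\bar\kappa$,

$$\frac{dP_1}{dP_0}=g(T)\exp\{h(Y,Z)\}.$$

Pure co-drift is the case $\bar\kappa=0$. Lee, Jeon and Yang take $d=1$, $g(v)\propto e^{\gamma v}$, and $h$ a multiple of one fixed function.

Let $\nu$ be uniform on $[0,1]^d$ in the continuous instance, and on $\{e_0,\dots,e_d\}$ in the lattice instance.

**Assumption 2 (Noisy, locally independent bridges).** Under $P_0$, the variables $Y,Z_1,\dots,Z_q$ are independent given a latent variable $\Theta$. For some $\eta\in(0,1)$ and measurable $G$-valued functions $c_k$,

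$$P_0\{b_k(Z_k)-c_k(\Theta)\in\cdot\mid\Theta\}\ge\eta\,\nu(\cdot),\qquad k=1,\dots,q.$$

The law and dimension of $\Theta$ are unrestricted. It may contain $Y$ and a separate true score for every bridge. In the continuous instance the unit cube is only a normalization, since all loadings can be rescaled together. For categorical scores, it suffices that each category of each bridge has conditional probability at least $\eta/(d+1)$.

**Assumption 3 (Overlap).** $dP_1/dP_0\le e^L$, where $L\ge1$.

The *identified set* consists of the values $E_QY$ over all laws $Q$ that satisfy Assumptions 1 and 3 and give $Z$ its observed target law. Write $W$ for its diameter, and put

$$\lambda=\lambda(q,L)=\sqrt{\frac{q}{L+q^{1/3}}}.$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,\eta,\tau)$ and may change from line to line.

### 2.3 Identified set under link-free co-drift

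The main step concerns the source law alone.

**Proposition 1 (Approximate representer).** *Under Assumption 2, for every $\Lambda\ge q^{1/3}$ there is a function $\varphi:G\to[-C,C]$ such that*

$$P_0\Big\{\big|E_0[Y-\varphi(B)\mid T]\big|>Ce^{-c\sqrt{q/\Lambda}}\Big\}\le Ce^{-\Lambda}.$$

*Proof sketch; full proof in Web Appendix A.* Let $f_0(v)=E_0[Y\mid T=v]$ and

$$(\Gamma f)(v)=E_0[f(T)-f(B)\mid T=v].$$

The function $\sum_{j<J}\Gamma^jf_0$ has conditional bias exactly $\Gamma^Jf_0$. Outside a set of probability about $e^{-\Lambda}$, noise makes the law of $Y$ given $T=v$ nearly analytic in $v$, on a disc of radius $R\asymp\sqrt{q/\Lambda}$. Each application of $\Gamma$ gains a constant factor and loses a constant amount of radius. We stop at $J\asymp R$. ∎

**Theorem 1 (Identification without a link).** *Under Assumption 2 there is a function $\varphi:G\to[-C,C]$, depending only on the source law and $L$, with the following property. Every law $Q$ satisfying Assumption 1 obeys*

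$$|E_QY-E_Q\varphi(B)|\le C\Big\{\bar\kappa+e^{-c\lambda}+Q\Big(\frac{dQ}{dP_0}>e^L\Big)\Big\}.\tag{1}$$

*In particular, under Assumptions 1–3,*

$$W\le C\,(\bar\kappa+e^{-c\lambda}).$$

The proof is in Web Appendix A. The term $\bar\kappa$ corresponds to the irreducible core of Lee, Jeon and Yang. The term $e^{-c\lambda}$ is the price of not knowing the link. Because $\varphi$ is bounded, its target sample average has standard deviation at most $C/\sqrt{n_1}$ for a sample of size $n_1$.

**Remark 1 (Comparison with a surrogate index).** The surrogate index of Athey et al. (2019) imputes $E_0[Y\mid Z]$ and does not attain this accuracy. Let all scores be independent fair coins, let $q$ be even, and let $P_1=P_0(\cdot\mid T>q/2)$. The density ratio is at most 2. The surrogate index returns $1/2$, whereas

$$\mu_1-\tfrac12=\tfrac12P_0(B=q/2)\sim(2\pi q)^{-1/2}.$$

**Remark 2 (Scope of the overlap condition).** The last term of (1) is at most $\{\mathrm{KL}(Q\|P_0)+1\}/L$. Hence, under pure co-drift, a bound $o(q)$ on the divergence suffices for the width to vanish.

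Overlap can also follow from observable quantities. Suppose $Y$ takes finitely many values, each with probability at least $\eta_0$ given $Z$. Then $dQ/dP_0$ is at most $\eta_0^{-1}$ times the density ratio of $Z$.

### 2.4 Sharpness of the rate

Fix either instance, with $d=\tau=1$ and $\eta=1/3$. Let $W^\star(q,L,\bar\kappa)$ be the supremum of $W$ over all loadings and pairs $(P_0,P_1)$ satisfying Assumptions 1–3.

**Theorem 2 (Matching lower bound).** *In both instances, for all $q\ge1$, $L\ge1$ and $\bar\kappa\ge0$,*

$$W^\star(q,L,\bar\kappa)\ge\max\Big\{e^{-9(1+\lambda)},\ \frac{1-e^{-\bar\kappa}}{10}\Big\}.$$

*Proof sketch; full proof in Web Appendix A.* Take two latent classes and a binary outcome that discriminates between them twice as strongly as each bridge. Two oscillating links, concentrated between the classes, give the same law to the entire vector $Z$. Their outcome means differ by a Fourier coefficient that can be bounded from below. ∎

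**Corollary 1 (Number of bridges).** *Let $\bar\kappa=0$.*

*(i) As $q\to\infty$, $W^\star\to0$ if and only if $L=o(q)$.*

*(ii) For small $\varepsilon$, the bound $W^\star\le\varepsilon$ holds when*

$$q\ge C\{L+\log(1/\varepsilon)\}\log^2(1/\varepsilon),$$

*and requires the same inequality with $c$ in place of $C$.*

**Remark 3 (Role of the noise).** The source in Theorem 2 has a single binary latent trait with monotone response functions. Restricting the latent dimension therefore cannot improve the exponent.

Some noise condition is essential. Suppose $B$ is always even, $Y$ is an independent fair coin and $t(y)=y$. The links that select even and odd totals are indistinguishable from the bridges, and $W=1$.

### 2.5 Identification without overlap

When $L$ is of order $q$, further structure is needed. In this subsection all scores lie in $[0,1]$ and $Z_0=Y$. The density ratio may be *any* symmetric function of $(Z_0,\dots,Z_q)$, bounded or not. Write $W_{\rm sym}$ for the diameter of the resulting identified set. In place of Assumption 2, suppose that

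$$P_0(dz)=\exp\Big\{\sum_{k=1}^q\Phi_k(z_k)+\sum_{A}\Phi_A(z_A)\Big\}\,S(dz).\tag{2}$$

Here $A$ ranges over subsets of $\{0,\dots,q\}$ with at least two elements, and $S$ is any finite permutation-invariant measure. Let $\Delta_k=\sup\Phi_k-\inf\Phi_k<\infty$.

**Theorem 3 (Exponentially narrow sets under arbitrary symmetric drift).**

*(i) If every $\Phi_A$ is zero, then*

$$W_{\rm sym}\le\prod_{k=1}^q\tanh(\Delta_k/2).$$

*For each $(\Delta_1,\dots,\Delta_q)$, equality holds in an example with binary scores.*

*(ii) Suppose that, for some $M\ge1$, every $\Delta_k\le M$ and*

$$\sum_{A\ni k}e^{|A|/M}\|\Phi_A\|_\infty\le M,\qquad k=0,\dots,q.$$

*Then there is a function $\varphi$ with $|\varphi|\le C$ such that $|E_QY-E_Q\varphi(Z)|\le Ce^{-cq}$ for every symmetric drift $Q$. Hence $W_{\rm sym}\le Ce^{-cq}$. The constants depend only on $M$.*

*Proof sketch; full proof in Web Appendix B.* A suitably weighted bridge can be exchanged with the outcome inside any target expectation. This makes a fraction of the mean observable, and the remainder is passed to an unused bridge. With interactions, each exchange involves other bridges, and a weighted norm controls how quickly they are used up. ∎

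**Remark 4 (Short batteries).** Part (i) is informative for small $q$, and one bridge with $\Delta_k=0$ gives point identification. It covers the Rasch model with any ability distribution, where $\Delta_k$ is the gap in difficulty between bridge $k$ and the outcome. If all gaps are at most half a logit, the width is below $0.015$ with three bridges and below $10^{-6}$ with ten. Part (ii) covers Ising models with bounded fields and bounded total coupling at each site.

## 3 Estimation and Inference

We now take categorical scores without covariates. We observe independent random samples of $n_0$ source units and $n_1$ target units. The procedure estimates neither the link nor the function $\varphi$.

### 3.1 Construction of the interval

Let $N=\binom{q+1+d}{d}$ be the number of possible values of $T$. For a level $\alpha\in(0,1)$, put

$$\ell=\log\frac{4(d+1)N}{\alpha},\qquad \omega_1=\frac{\sqrt N+\sqrt{2\log(2/\alpha)}}{\sqrt{n_1}}.$$

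**Algorithm.**

1. For each $v$, let $n_v$ be the number of source units with $T=v$. Let $\hat K_v(j)$ be the fraction of them with $Y=y_j$.
2. Set $K_v^\pm(j)=\hat K_v(j)\pm\sqrt{\ell/(2n_v)}$, truncated to $[0,1]$. If $n_v=0$, use the limits 0 and 1.
3. Let $\hat P_B$ be the empirical law of $B$ in the target.
4. Minimize and maximize $E_QY$ over probability tables $Q$ for $(Y,B)$ that satisfy $\|Q_B-\hat P_B\|_1\le\omega_1$ and, for all $v$ and $j$,

$$e^{-2\bar\kappa}K_v^-(j)\,Q(T=v)\le Q(Y=y_j,T=v)\le e^{2\bar\kappa}K_v^+(j)\,Q(T=v).\tag{3}$$

Both problems are linear programs. Their values are the endpoints of the interval $\hat I$.

### 3.2 Coverage and length

**Theorem 4 (Inference under concentrated weights).**

*(i) Under Assumption 1 alone, with probability at least $1-\alpha$, the interval $\hat I$ contains $E_QY$ for every $Q$ that satisfies Assumption 1 and has the target law of $Z$.*

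*(ii) Suppose Assumptions 1–3 hold and $P_0(Y=y_j\mid Z)\ge\eta/(d+1)$ for all $j$. With probability at least $1-2\alpha$,*

$$|\hat I|\le C\Big\{\bar\kappa+e^{-c\lambda}+\sqrt{\frac{e^LN\ell}{n_0}}+\omega_1\Big\}.$$

*(iii) Let $d=1$, $\eta=1/3$, $\bar\kappa=0$, $\alpha\le0.1$ and $q\ge8\{L+\log(n_0n_1)+6\}$. Consider any interval that covers $\mu_1$ with probability at least $1-\alpha$ throughout the model in (ii). At some law in that model, with probability at least $1/2$, its length is at least*

$$\tfrac1{20}\min\big\{1,\sqrt{e^L/n_0}\big\}.$$

The proof is in Web Appendix C.

**Remark 5 (Reading the interval).** The algorithm does not use $L$ or $\eta$. Concentrated weights lengthen the interval without invalidating it. Part (iii) shows that the dependence on the effective sample size $n_0e^{-L}$ is optimal up to the factor $\sqrt{N\ell}$. An infeasible program rejects Assumption 1 at level $\alpha$.

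For example, take $\bar\kappa=0$, fixed $L$ and $n_0=n_1=n$. With $q$ a large multiple of $\log^3n$, the length is $n^{-1/2}$ times a power of $\log n$. By Theorem 2, no uniformly valid interval achieves this with $o(\log^3n)$ bridges.

## 4 Discussion

With a long battery, almost none of the identifying power of co-drift comes from the exponential link. It comes from the known relative loadings of the outcome and the bridges. The additional ambiguity from an unknown link is smaller than every power of $1/q$ under bounded overlap, although it need not be zero. The analyst's judgement is therefore best spent on the loadings and on $\bar\kappa$. A change that affects the outcome alone remains residual drift.

Several matters are unresolved. Theorems 1 and 2 determine the order of the exponent but not its constant, and the constants in Theorem 1 are not meant for short batteries. The outcome is assumed bounded. Theorem 3 is a population result. Theorem 4 covers categorical scores without covariates, and we do not claim that its dependence on $N$ is optimal. We have not studied the interval by simulation.

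---

## Web Appendix A: Proofs of the Identification Results

Integrals over $G$ use Lebesgue or counting measure. For a complex measure, $\|\cdot\|$ is the total variation norm.

Let $\beta_m$ be the density of a sum of $m$ independent variables, each uniform on $[0,1]$ in the continuous instance and on $\{0,1\}$ in the lattice instance. Put $\beta(x)=\prod_{i=1}^d\beta_m(x_i)$.

### A.1 Extracting independent noise

**Lemma A.1.** *Let $\eta'=2\eta/\{d(d+1)\}$ and $m=\lfloor\eta'q/2\rfloor$, and suppose $m\ge1$. The source law of $(Y,T)$ can be realized together with an event $\mathcal E$ such that $P_0(\mathcal E^c)\le de^{-\eta'q/8}$. Given $\mathcal E$, we have $T=T'+\xi$, where $\xi$ has density $\beta$ and is independent of $(Y,T')$.*

*Proof.* In the continuous instance, flag each bridge independently with probability $\eta'\le\eta$. A flagged bridge contributes $c_k(\Theta)$ plus an independent draw from $\nu$. An unflagged bridge is drawn from the normalized remainder of its conditional law. Let $\mathcal E$ be the event that at least $m$ bridges are flagged, and let $\xi$ be the sum of the first $m$ of these draws from $\nu$.

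In the lattice instance, $\eta\nu\ge\eta'\sum_{i=1}^d\mathrm{Unif}\{0,e_i\}$. Use $d$ types of flag, each with probability $\eta'$. Let $\mathcal E$ require at least $m$ flags of each type, and sum the first $m$ draws of each type.

In both cases Chernoff's inequality bounds $P_0(\mathcal E^c)$. ∎

### A.2 Approximate analyticity of the noise

**Lemma A.2.** *There are absolute constants $c,C$ such that the following holds for large $m$ and $\sqrt m\le D\le cm$. Let $x$ and $w$ be real, or integers in the lattice instance, with $|x-m/2|\le D$. Then $\beta_m(x)>0$, and there is an entire function $\psi_x$, measurable in $x$, with*

$$|\psi_x(\zeta)-1|\le C|\zeta|D/m\qquad(\zeta\in\mathbb C,\ |\zeta|\le m/D),$$

$$\Big|\frac{\beta_m(x+w)}{\beta_m(x)}-\psi_x(w)\Big|\le Ce^{-cm}\qquad(|w|\le m/D).$$

*Proof.* Tilt the law of one summand exponentially, with parameter $\theta$ chosen to make its mean $x/m$. Its variance $\sigma_\theta^2$ is bounded away from zero for $|\theta|\le1$. Thus such a $\theta$ exists, with $|\theta|\le CD/m\le1$.

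Let $\chi$ be the characteristic function of the centred tilted summand. Let $\Omega=\mathbb R$ in the continuous instance and $\Omega=[-\pi,\pi]$ in the lattice instance. By Fourier inversion,

$$\beta_m(x+w)=C_x\,e^{-\theta w}\int_\Omega\chi(\omega)^me^{-i\omega w}\,d\omega,\tag{A.1}$$

where $C_x>0$ does not depend on $w$.

Three bounds hold uniformly in $|\theta|\le1$.

- For $|\omega|\le1$, $|\chi(\omega)|\le e^{-c\omega^2}$. Indeed, $|\chi(\omega)|^2=E\cos\{\omega(U-U')\}$ for independent tilted summands, and $|U-U'|\le1$.
- On $\Omega\setminus[-1,1]$, $|\chi|\le1-c$. This holds for the untilted law, and the tilted law dominates $e^{-1}$ times that law.
- By Plancherel's identity, $\int_\Omega|\chi|^2\le C$.

Define the entire function $I(\zeta)=\int_{-1}^1\chi(\omega)^me^{-i\omega\zeta}d\omega$. By the last two bounds, the integral in (A.1) equals $I(w)+O(e^{-cm})$.

The number $I(0)$ is real. Substitute $\omega=s/\sqrt m$ and use $\chi(\omega)=1-\sigma_\theta^2\omega^2/2+O(|\omega|^3)$. Dominated convergence gives $\sqrt m\,I(0)-\sqrt{2\pi}/\sigma_\theta\to0$, uniformly in $\theta$. Hence $I(0)\ge c/\sqrt m$. For $|\zeta|\le\sqrt m$,

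$$|I(\zeta)-I(0)|\le\int e^{-cm\omega^2}|\omega\zeta|e^{|\omega\zeta|}d\omega\le C|\zeta|/m.$$

Set $\psi_x(\zeta)=e^{-\theta\zeta}I(\zeta)/I(0)$. Both claims follow, because $|\theta|\le CD/m$ and $m^{-1/2}\le D/m$. ∎

### A.3 Proof of Proposition 1 (approximate representer)

We may assume $\Lambda\le c_0q$ for a sufficiently small constant $c_0$. Otherwise $\varphi=0$ works after enlarging $C$. Since $\Lambda\ge q^{1/3}$, this also lets us take $q$ and $\Lambda$ large.

Take $m$ from Lemma A.1 and put

$$D=5\sqrt{m\Lambda},\qquad R=c_1m/D,\qquad J=\lfloor R/(20\tau)\rfloor,$$

where $c_1\le1/2$ is a small constant. Let $\mathcal C=\{x\in G:\max_i|x_i-m/2|\le D\}$.

For $x\in\mathcal C$, put $\Psi_x(\zeta)=\prod_i\psi_{x_i}(\zeta_i)$. Choose $c_1$ first and then $c_0$. Lemma A.2 gives, for $\zeta\in\mathbb C^d$ and $w\in G$ of norm at most $R$,

$$|\Psi_x(\zeta)-1|\le\tfrac12,\qquad|\beta(x+w)-\beta(x)\Psi_x(w)|\le Ce^{-\Lambda}\beta(x).\tag{A.2}$$

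These choices also ensure that

$$20\tau\le R\le D/2,\qquad c\sqrt{q/\Lambda}\le J\le\Lambda/20.$$

The last inequality uses $R\le\sqrt{q/\Lambda}\le\Lambda$.

*Step 1: definition of the correction.* Let $\mu$ be the law of $(Y,T')$ given $\mathcal E$. Put

$$p_v(dy)=\int\beta(v-v')\,\mu(dy,dv'),\qquad p(v)=p_v([0,1]).$$

Let $K_v=p_v/p(v)$ when $p(v)>0$, and let $K_v$ be a fixed probability measure otherwise. This is a version of the law of $Y$ given $T=v$ and $\mathcal E$. Define

$$f_0(v)=\int y\,K_v(dy),\qquad f_{j+1}(v)=\int\{f_j(v)-f_j(v-t(y))\}\,K_v(dy),$$

and $\varphi_J=\sum_{j<J}f_j$. Telescoping gives

$$\int\{y-\varphi_J(v-t(y))\}\,K_v(dy)=f_J(v).\tag{A.3}$$

*Step 2: good points.* Let $\beta^*(x)=\sup_{w\in G,\|w\|\le R}\beta(x+w)$ and

$$p^{\rm far}(v)=\int_{v-v'\notin\mathcal C}\beta^*(v-v')\,\mu(dy,dv').$$

We have $\beta_m\le1$. By Hoeffding's inequality, $\beta_m(x)\le e^{-D^2/(8m)}$ whenever $|x-m/2|\ge D/2$. In the continuous instance, this uses the fact that $\beta_m(x)$ is the probability that a sum of $m-1$ summands lies in $[x-1,x]$.

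The support of $\beta^*$ has measure at most $(3m)^d$. Since $\Lambda\ge q^{1/3}$ and $q$ is large,

$$\int p^{\rm far}(v)\,dv\le(3m)^de^{-25\Lambda/8}\le e^{-2\Lambda}.$$

Call $v$ *good* if $p(v)>0$ and $p^{\rm far}(v)\le e^{-\Lambda}p(v)$. Then

$$P_0(T\text{ is not good}\mid\mathcal E)\le e^{-\Lambda}.\tag{A.4}$$

*Step 3: a holomorphic kernel.* Fix a good $v$. For $\|\zeta\|<R$, define

$$\hat p_\zeta(dy)=\int_{v-v'\in\mathcal C}\beta(v-v')\Psi_{v-v'}(\zeta)\,\mu(dy,dv').$$

Let $p^\circ$ be the mass of the same integral with $\Psi$ replaced by 1. Then $p^\circ\ge p(v)-p^{\rm far}(v)\ge p(v)/2$. By (A.2),

$$\|\hat p_\zeta\|\le\tfrac32p^\circ,\qquad|\hat p_\zeta([0,1])|\ge\tfrac12p^\circ.$$

Thus $\hat K_\zeta=\hat p_\zeta/\hat p_\zeta([0,1])$ is holomorphic in $\zeta$, and $\|\hat K_\zeta\|\le3$.

For $w\in G$ with $\|w\|<R$, (A.2) and goodness give $\|p_{v+w}-\hat p_w\|\le Ce^{-\Lambda}p(v)$. Hence $p(v+w)\ge p(v)/8$, and

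$$\|K_{v+w}-\hat K_w\|\le Ce^{-\Lambda}.\tag{A.5}$$

*Step 4: geometric decay.* Define $\hat f_j(\zeta)$ by the recursion of Step 1, with $\hat K_\zeta$ in place of $K_v$. We claim that, for $j\le J$, the function $\hat f_j$ is holomorphic on $\{\|\zeta\|<R-10\tau j\}$ and satisfies there

$$|\hat f_j(\zeta)|\le3e^{-j}.\tag{A.6}$$

This holds for $j=0$. Suppose it holds for $j$, and let $\|\zeta\|<R-10\tau(j+1)$. The function $s\mapsto\hat f_j(\zeta-s\,t(y))$ is holomorphic and bounded by $3e^{-j}$ on $|s|<10$. By Cauchy's estimate, its derivative on $[0,1]$ is at most $3e^{-j}/9$. Integrating against $\hat K_\zeta$ gives $|\hat f_{j+1}(\zeta)|\le e^{-j}\le3e^{-j-1}$. Holomorphy is preserved because the integrands are bounded and holomorphic in $\zeta$. This proves the claim.

Let $\epsilon_j$ be the supremum of $|f_j(v+w)-\hat f_j(w)|$ over $w\in G$ with $\|w\|<R-10\tau j$. By (A.5) and (A.6),

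$$\epsilon_0\le Ce^{-\Lambda},\qquad\epsilon_{j+1}\le2\epsilon_j+Ce^{-\Lambda}.$$

Therefore $\epsilon_j\le C2^je^{-\Lambda}\le Ce^{-j}$ for $j\le J\le\Lambda/20$. We conclude that

$$|f_j(v+w)|\le Ce^{-j}\qquad(j\le J,\ w\in G,\ \|w\|<R/2).$$

In particular, $|\varphi_J(v-t(y))|\le C_2$ for every good $v$ and every $y$, where $C_2$ is a constant. Let $\varphi$ be $\varphi_J$ truncated to $[-C_2,C_2]$. At good points the truncation leaves (A.3) unchanged, and its right side is at most $Ce^{-J}$ in absolute value.

*Step 5: removing the conditioning.* Let $r(T)=P_0(\mathcal E^c\mid T)$. On the event that $T$ is good,

$$|E_0[Y-\varphi(B)\mid T]|\le Ce^{-J}+(1+C_2)\,r(T)$$

almost surely. For small $c_0$, Lemma A.1 gives $P_0(\mathcal E^c)\le de^{-2\Lambda}$. Markov's inequality then gives $P_0\{r(T)>e^{-\Lambda}\}\le de^{-\Lambda}$. By (A.4), the unconditional probability that $T$ is not good is at most $Ce^{-\Lambda}$.

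Outside these two events, the conditional bias is at most $Ce^{-J}\le Ce^{-c\sqrt{q/\Lambda}}$. ∎

### A.4 Proof of Theorem 1 (identification without a link)

Apply Proposition 1 with $\Lambda=L+q^{1/3}$. Write $F=Y-\varphi(B)$, and let $\mathcal B$ be the exceptional set of values of $T$. Then

$$Q(T\in\mathcal B)\le e^LP_0(T\in\mathcal B)+Q(dQ/dP_0>e^L).$$

The first term is at most $Ce^{-q^{1/3}}\le Ce^{-\lambda}$.

The link cancels on conditioning, so $Q$-almost surely

$$E_Q[F\mid T]=\frac{E_0[Fe^h\mid T]}{E_0[e^h\mid T]}.$$

Replace $h$ by $sh$ for $s\in[0,1]$. The derivative of this ratio in $s$ is a conditional covariance of $F$ and $h$, so it is at most $\bar\kappa\|F\|_\infty$ in absolute value. Hence

$$|E_Q[F\mid T]|\le C\{\bar\kappa+e^{-c\lambda}+\mathbf 1(T\in\mathcal B)\}.$$

Integrating under $Q$ proves (1). All laws in the definition of the identified set share the value $E_1\varphi(B)$, which gives the bound on $W$. ∎

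### A.5 Proof of Theorem 2 (matching lower bound)

Let $Y$ be binary, with $t(y)=y$ and $b_k(z)=z$. We use a reference law $\Pi$ for $Z$ and a centred total $U$.

- In the continuous instance, the bridges are independent standard normals under $\Pi$, and $U=B$.
- In the lattice instance, they are independent fair coins, and $U=B-\lfloor q/2\rfloor$.

Write $E$ for expectation under $\Pi$. The function $\chi(\omega)=E\cos(\omega U)$ equals $e^{-q\omega^2/2}$ in the first case and $\cos^{2\lceil q/2\rceil}(\omega/2)$ in the second. Thus, in both cases,

$$\chi\ge0,\qquad E\cosh(\delta U)\le e^{q\delta^2/2}.\tag{A.7}$$

*The source.* For $0<\delta\le1$, define

$$P_0(y,dz)=\frac{\cosh\{\delta(U+2y-1)\}}{2\cosh\delta\;E\cosh(\delta U)}\,\Pi(dz).$$

This is a mixture of two product laws, indexed by $\Theta=\pm1$. Given $\Theta$, the outcome has log odds $2\delta\Theta$. Each bridge is $N(\delta\Theta,1)$, or Bernoulli with log odds $\delta\Theta$. The normal density exceeds $1/3$ on the unit interval centred at its mean, and both Bernoulli probabilities exceed $1/6$. So Assumption 2 holds with $\eta=1/3$.

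*Two targets.* Define

$$Q_\pm(y,dz)=\frac{\operatorname{sech}(\delta U)\,[1\pm\cos\{\pi(U+y)\}]}{2E\operatorname{sech}(\delta U)}\,\Pi(dz).$$

The cosine cancels on summing over $y$. Thus $Q_+$ and $Q_-$ are probability laws with the same law of $Z$.

For $y\in\{0,1\}$,

$$\cosh(\delta U)\cosh\{\delta(U+2y-1)\}=\cosh\{\delta(U+y)\}\cosh\{\delta(U+y-1)\}.$$

Hence $dQ_\pm/dP_0$ is a function of $U+Y$, and therefore of $T$. Jensen's inequality gives $1/E\operatorname{sech}(\delta U)\le E\cosh(\delta U)$. With (A.7), this yields

$$dQ_\pm/dP_0\le2\cosh\delta\,\{E\cosh(\delta U)\}^2\le4e^{q\delta^2}.\tag{A.8}$$

*The difference in means.* Directly,

$$E_{Q_-}Y-E_{Q_+}Y=\frac{E[\operatorname{sech}(\delta U)\cos(\pi U)]}{E\operatorname{sech}(\delta U)}.$$

Use the Fourier representation

$$\operatorname{sech}(\delta u)=\int_{\mathbb R} \varrho(\omega)\cos(\omega u)\,d\omega,\qquad \varrho(\omega)=\frac1{2\delta}\operatorname{sech}\Big(\frac{\pi\omega}{2\delta}\Big).$$

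The denominator is $\int\varrho(\omega)\chi(\omega)d\omega$. By evenness, the numerator is $\int\varrho(\omega-\pi)\chi(\omega)d\omega$. Since $\log\cosh$ is 1-Lipschitz, $\varrho(\omega-\pi)\ge e^{-\pi^2/(2\delta)}\varrho(\omega)$. As $\chi\ge0$,

$$E_{Q_-}Y-E_{Q_+}Y\ge e^{-\pi^2/(2\delta)}.\tag{A.9}$$

*Meeting the overlap bound.* Set

$$\delta^2=\min\Big\{1,\frac{\max(L,q^{1/3})}{q}\Big\},\qquad\varepsilon=\tfrac18e^{-(q^{1/3}-L)_+},$$

and let $P_1^\pm=(1-\varepsilon)P_0+\varepsilon Q_\pm$. Both laws satisfy Assumption 1 with $h=0$, and they have the same law of $Z$. By (A.8), their density ratios are at most $1+e^L/2\le e^L$.

We have $1/\delta\le1+\sqrt2\lambda$ and $(q^{1/3}-L)_+\le\sqrt2\lambda$. By (A.9), the two means differ by at least

$$\tfrac18\exp\Big\{-\sqrt2\lambda-\frac{\pi^2}2(1+\sqrt2\lambda)\Big\}\ge e^{-9(1+\lambda)}.$$

*The residual term.* Compare the target $P_0$ with the target whose density ratio is

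$$1+(1-e^{-\bar\kappa})(Y-E_0[Y\mid Z]).$$

This ratio lies in $[e^{-\bar\kappa},e^{\bar\kappa}]$, is at most 2, and preserves the law of $Z$. It moves the mean by $(1-e^{-\bar\kappa})E_0\operatorname{Var}_0(Y\mid Z)$. The log odds of $Y$ given $Z$ lie in $[-2,2]$, so the conditional variance exceeds $1/10$. ∎

*Proof of Corollary 1.* By Theorems 1 and 2, $W^\star\to0$ exactly when $\lambda\to\infty$, which gives (i). For (ii), $\lambda\ge u$ implies $q\ge\max(Lu^2,u^3)$. Conversely, $q\ge3(L+u)u^2$ implies $\lambda\ge u$. Take $u$ to be a suitable constant multiple of $\log(1/\varepsilon)$ in each direction. ∎

## Web Appendix B: Proof of Identification without Overlap

Let $H$ be the exponent in (2), and let $\pi_k$ exchange coordinates $0$ and $k$. Every symmetric drift $Q$ is $e^H$ times a permutation-invariant measure. Therefore, for bounded $F$,

$$E_Q[F\circ\pi_k]=E_Q\big[F\,e^{H\circ\pi_k-H}\big].\tag{B.1}$$

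Write $Z_{-k}$ for the bridges other than $Z_k$.

### B.1 Proof of Theorem 3(i)

Let $a_k$ be the positive multiple of $e^{-\Phi_k}$ whose infimum and supremum sum to 2. Then $|1-a_k|\le\tanh(\Delta_k/2)$. Apply (B.1) to $a_k(z_0)F(z_0,z_{-k})$ to obtain

$$E_Q[a_k(Z_k)F(Z_k,Z_{-k})]=E_Q[a_k(Z_k)F(Y,Z_{-k})].\tag{B.2}$$

Abbreviate $a_k=a_k(Z_k)$. We have

$$1=\sum_{k=1}^qa_k\prod_{j<k}(1-a_j)+\prod_{j=1}^q(1-a_j).$$

Multiply by $Y-\frac12$, take expectations, and apply (B.2) to each term of the sum:

$$E_QY-\tfrac12=E_Q\Big[\sum_k(Z_k-\tfrac12)\,a_k\prod_{j<k}(1-a_j)\Big]+E_Q\Big[(Y-\tfrac12)\prod_j(1-a_j)\Big].$$

The first term depends only on the law of $Z$. The second is at most $\frac12\prod_k\tanh(\Delta_k/2)$ in absolute value. This proves the bound.

For equality, let the scores be independent and binary, with log odds $0$ for $Y$ and $\Delta_k$ for $Z_k$. The symmetric density ratios $1\pm(-1)^{Y+\sum_kZ_k}$ both preserve the law of $Z$. Their outcome means differ by

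$$\big|E_0(-1)^{\sum_kZ_k}\big|=\prod_k\tanh(\Delta_k/2).\qquad∎$$

### B.2 Proof of Theorem 3(ii)

We may take $q$ large. Choose $\epsilon\in(0,1)$ and $0<s\le1/(2M)$, depending only on $M$, so that

$$\vartheta:=e^s(e^{4\epsilon}-e^{-5M})<1.$$

Put $w_A=e^{|A|/(2M)}\|\Phi_A\|_\infty$. Since $|A|\le2Me^{|A|/(2M)}$, we have $\sum_{A\ni k}|A|w_A\le2M^2$ for each $k$.

*Step 1: a weakly interacting set of bridges.* Include each bridge in a random set $I'$ independently, with probability $p=\epsilon/(64M^2)$. For $k\ge0$, let $D_k$ be the sum of $w_A$ over those $A\ni k$ for which $A\setminus\{k\}$ meets $I'\cup\{0\}$. Then, for large $q$,

$$ED_0\le2M^2p,\qquad\sum_{k\ge1}ED_k\le2M^2(pq+1)\le4M^2pq.$$

For $k\ge1$, $D_k$ is independent of the event $k\in I'$. So the expected number of $k\in I'$ with $D_k>\epsilon$ is at most $pq/16$.

By the inequalities of Markov and Chebyshev, with positive probability this number is at most $pq/4$, while $D_0\le\epsilon$ and $|I'|\ge pq/2$. Delete the indices with $D_k>\epsilon$. We obtain a set $I$ with $|I|\ge pq/4$ such that, writing $I_0=I\cup\{0\}$,

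$$\sum_{A\ni k,\ |A\cap I_0|\ge2}w_A\le\epsilon\qquad(k\in I_0).\tag{B.3}$$

All functions below may depend on the bridges outside $I$.

*Step 2: the exchange identity.* Put $\Phi_0=0$. For $k\in I_0$, let $\tilde\Phi_k$ be $\Phi_k$ plus all the $\Phi_A$ with $A\cap I_0=\{k\}$. Let $H'$ be the sum of the $\Phi_A$ with $|A\cap I_0|\ge2$.

For $k\in I$, the function $\tilde\Phi_0(x)-\tilde\Phi_k(x)$ has oscillation at most $5M$ over all its arguments. Let $a_k(x)$ be a constant multiple of its exponential, with values in $[e^{-5M},1]$. Put $G_k=H'\circ\pi_k-H'$. The argument for (B.2) now gives

$$E_QF(Y,Z_{-k})=E_Q[a_k(Z_k)F(Z_k,Z_{-k})]+E_Q\big[F(Y,Z_{-k})\{1-a_k(Z_k)e^{G_k}\}\big].\tag{B.4}$$

*Step 3: a weighted norm.* Consider representations $F=\sum_{V\subseteq I}F_V$, where $F_V$ depends only on $y$, on $z_V$, and on the bridges outside $I$. Give such a representation the weight

$$\sum_Ve^{s|V|}\|F_V\|_\infty.$$

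Weights are subadditive and submultiplicative, and they dominate the supremum norm.

Only sets $A$ containing $0$ or $k$ contribute to $G_k$. Each of $\Phi_A$ and $\Phi_A\circ\pi_k$ involves at most $|A|$ bridges. By (B.3), $G_k$ has a representation of weight at most $4\epsilon$. Therefore

$$1-a_ke^{G_k}=(1-a_k)-a_k(e^{G_k}-1)$$

has a representation of weight at most $e^s\{(1-e^{-5M})+(e^{4\epsilon}-1)\}=\vartheta$.

*Step 4: iteration.* Start from $F^{(0)}=y$, which has weight at most 1. Suppose $F^{(j)}$ has weight at most $\vartheta^j$. Set aside its term with $V=I$, which is bounded by $e^{-s|I|}\vartheta^j$. For each other $V$, choose $k\in I\setminus V$ and apply (B.4) to that term. This gives

$$E_QF^{(j)}=E_Q\varphi^{(j)}(Z)+E_QF_I^{(j)}+E_QF^{(j+1)},$$

where $|\varphi^{(j)}|\le\vartheta^j$ and $F^{(j+1)}$ has weight at most $\vartheta^{j+1}$. None of these functions depends on $Q$.

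Put $\varphi=\sum_j\varphi^{(j)}$. Then $|\varphi|\le(1-\vartheta)^{-1}$ and

$$|E_QY-E_Q\varphi(Z)|\le\frac{e^{-spq/4}}{1-\vartheta}.\qquad∎$$

## Web Appendix C: Proofs of the Inference Results

In this appendix, $p(v)=P_0(T=v)$ and $K_v(j)=P_0(Y=y_j\mid T=v)$.

### C.1 Proof of Theorem 4(i)

Condition on the source values of $T$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$,

$$K_v^-(j)\le K_v(j)\le K_v^+(j)\qquad\text{for all $j$ and all $v$ with $p(v)>0$.}$$

Let $P_{1,B}$ be the target law of $B$. The expectation of $\|\hat P_B-P_{1,B}\|_1$ is at most $\sqrt{N/n_1}$. By the bounded-differences inequality, this distance is at most $\omega_1$ with probability at least $1-\alpha/2$.

If $Q$ satisfies Assumption 1 and $Q(T=v)>0$, then $Q(Y=y_j\mid T=v)$ lies between $e^{-2\bar\kappa}K_v(j)$ and $e^{2\bar\kappa}K_v(j)$. On the two events above, every such $Q$ with the target law of $Z$ is therefore feasible. ∎

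### C.2 Proof of Theorem 4(ii)

We may assume $\bar\kappa\le1$. By Chernoff's inequality, with probability at least $1-Ne^{-\ell}\ge1-\alpha$, we have $n_v\ge n_0p(v)/2$ whenever $n_0p(v)\ge8\ell$. Work on this event and the two events of Section C.1.

Take $\varphi$ and $\mathcal B$ from Section A.4. Put

$$\sigma(v)=\min\Big\{1,\sqrt{\frac{\ell}{n_0p(v)}}\Big\},$$

with $\sigma(v)=1$ if $p(v)=0$. For any feasible $Q$, the constraint (3) and the boundedness of $\varphi$ give

$$|E_Q[Y-\varphi(B)\mid T=v]|\le C\{\bar\kappa+e^{-c\lambda}+\mathbf 1_{\mathcal B}(v)+\sigma(v)\}.$$

The total $T$ is one of $B+e_0,\dots,B+e_d$, and $\|Q_B-P_{1,B}\|_1\le2\omega_1$. Hence

$$|E_QY-E_1\varphi(B)|\le C\Big\{\bar\kappa+e^{-c\lambda}+\omega_1+\sum_{j=0}^dE_1(\mathbf 1_{\mathcal B}+\sigma)(B+e_j)\Big\}.$$

For $f\ge0$, overlap and the lower bound on $P_0(Y=y_j\mid Z)$ imply

$$E_1f(B+e_j)\le Ce^LE_0f(T).$$

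For $f=\mathbf 1_{\mathcal B}$, the right side is at most $Ce^{-\lambda}$. For $f=\sigma^2$, it is at most $Ce^LN\ell/n_0$, and Jensen's inequality then bounds $E_1\sigma(B+e_j)$ by the square root. Every feasible mean is thus within the stated bound of the single number $E_1\varphi(B)$. ∎

### C.3 Proof of Theorem 4(iii)

Let $\Theta\in\{0,1\}$, with $P_0(\Theta=1)=2e^{-L}$. Given $\Theta$, all scores are independent and binary. The bridges have success probability $1/4$ when $\Theta=0$ and $3/4$ when $\Theta=1$.

The outcome has success probability $1/2$ when $\Theta=0$. When $\Theta=1$, its success probability is $1/2$ under one hypothesis and $1/2+\delta$ under the other, where

$$\delta=\tfrac1{10}\min\big\{1,\sqrt{e^L/n_0}\big\}.$$

Under each hypothesis, let $P_1=P_0(\cdot\mid T>q/2)$. Hoeffding's inequality gives

$$P_0(T\le q/2\mid\Theta=1)\le e^{-q/8},\qquad P_0(T>q/2\mid\Theta=0)\le e^{1-q/8}.$$

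Thus $P_0(T>q/2)\ge e^{-L}$, and both hypotheses belong to the model. The total variation distance between $P_1$ and $P_0(\cdot\mid\Theta=1)$ is at most $4e^{L-q/8}\le0.01/(n_0n_1)$.

It follows that the two target means differ by at least $\delta-0.02/n_0\ge\delta/2$. It also follows that the laws of the two target samples of $Z$ are within total variation distance $0.02$.

The Kullback–Leibler divergence between the source samples is at most $n_0\cdot2e^{-L}\cdot4\delta^2\le0.08$. By Pinsker's inequality, their distance is at most $0.2$.

Under either hypothesis, a valid interval therefore contains both means with probability at least $1-2\alpha-0.22>1/2$. On that event its length is at least $\delta/2$. ∎
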